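# Steepest Descent on the Wolkowicz-Styan Bound Alone Trains Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wolkowicz-Styan (WS) bound is a closed-form upper bound on the largest Hessian eigenvalue of the cross-entropy (CE) loss. Its gradient was recently derived for three-layer neural networks (NNs) and added to the loss gradient as a regularizer. We ask what a network learns if the loss gradient is removed and only the WS gradient is followed. We derive the infinite-width dynamics and prove that, from label-independent initializations, this procedure trains the network. ReLU networks fit arbitrary labels and approach the maximum-margin classifier of their tangent kernel. Tanh and GELU networks with small first-layer weights perform logistic regression. Sigmoid networks with large inputs fit arbitrary labels. For large orthogonal inputs we find an exact critical scale of the output weights, at which the training error jumps from zero to a positive value. The learning comes from the slack in the bound. In a regime where WS descent succeeds, descent on the largest eigenvalue itself, or on the Hessian trace, ignores the labels to leading order.

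## I. Introduction

The flatness hypothesis [4] has motivated many penalties on the curvature of the training loss $L$. Omae et al. [2] expressed the WS bound $\lambda_{\sup}$ [3] in closed form for a three-layer NN. In [1] they derived its gradient and proposed Hessian Spectral Range (HSR) regularization, which moves the parameters along $-\gamma_1\nabla L-\gamma_2\nabla\lambda_{\sup}$. One of their experiments sets $\gamma_1=0$ and shows the Hessian spectrum contracting. It does not report what the resulting network predicts, and the loss term is regarded as necessary for training.

This experiment raises a question: **does the direction toward flat minima, followed by itself, lead to a minimum of the loss?**

One would expect not. The Gauss-Newton part of the Hessian contains no labels, and it vanishes for confident wrong predictions just as it does for confident correct ones. Moreover, correcting a prediction requires passing through probability $1/2$, where the CE loss is most curved.

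We prove that the answer is nevertheless positive in several wide-network regimes. The Hessian has many small eigenvalues that depend on the prediction errors. The largest eigenvalue does not register them, but the WS bound adds up their squares. Theorem 1 shows that WS descent is therefore kernel gradient descent on an explicit effective loss. Theorems 2 and 3 determine what this loss teaches the network, and Proposition 2 shows how the mechanism can fail.

## II. Related Works

### A. Flatness and Small Loss

Under the CE loss, confident correct predictions can make the Hessian arbitrarily small [5], [6], [2, Theorem 7]. These results derive flatness from fitting. Other studies ask which minimizer a preference for flatness selects [7], or add a gradient-norm penalty to the loss [16]. In these settings the loss does the fitting.

### B. The Label-Dependent Part of the Hessian

The closest work is that of Jacot et al. [8]. They computed the moments of the Hessian of wide networks along ordinary loss training. They also showed that its label-dependent part has vanishing operator norm but contributes to the second moment. Our effective loss has the form of their second-moment formula. Singh and Hofmann [9] computed the spectrum of linear and ReLU networks for regression, and the eigenvectors in Proposition 1 are of the kind found there. Dauphin et al. [10] found experimentally that penalizing the label-dependent part through weight noise can be harmful.

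### C. Wide Networks and Implicit Bias

We use the standard linearization of wide networks [11], [13], and the stability of ReLU activation patterns [12]. Gradient descent on the CE loss of a linear model selects the maximum-margin direction [14]. Our proof of the analogous fact uses a path-length argument in the style of [15].

### D. Originality of This Study

To our knowledge, no earlier result shows that minimizing a function of the Hessian eigenvalues, with no loss term, fits the labels. The new steps are a limit for the gradient of the WS bound, the analysis of the resulting nonconvex flow, and a proof that a smooth network of finite width keeps the fit forever.

## III. Overview of the Previous Model

### A. Model Assumptions and Loss Function

The data are $x_i\in\mathbb R^M$ and $q_i\in\{0,1\}$ for $i=1,\dots,I$. Put $h(x)=(1,x^\top)^\top$ and $h_i=h(x_i)$. A network of width $N$ has the logit
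$$z(x)=c+\sum_{n=1}^N v_n f(w_n^\top h(x)).$$
Its parameter vector $\theta$ has dimension $D=MN+2N+1$. We call $f$ *smooth* if it is $C^\infty$ with bounded $f',f'',f'''$. This includes the linear, sigmoid, tanh, softplus and GELU activations of [1].

Let $s$ be the sigmoid function, and write
$$z_i=z(x_i),\qquad \delta_i=s(z_i)-q_i,\qquad s'_i=s'(z_i),\qquad d_i=|\delta_i|.$$
The CE loss is $L=-\sum_i\log(1-d_i)$. With $g_i=\nabla_\theta z_i$ and $Z_i=\nabla^2_\theta z_i$, its Hessian is
$$H=\sum_i s'_i\,g_ig_i^\top+\sum_i\delta_iZ_i. \tag{1}$$
Only the second sum contains the labels.

### B. Wolkowicz-Styan Upper Bound

With $\mu=\operatorname{tr}H/D$, the largest eigenvalue $\lambda_1$ of $H$ satisfies [3]
$$\lambda_1\le\lambda_{\sup}=\mu+\sqrt{1-1/D}\;\|H-\mu\,\mathrm{Id}\|_F. \tag{2}$$
We study the HSR update with $\gamma_1=0$ in continuous time, which we call *WS descent*:
$$\frac{d\theta}{dt}=-\nabla\lambda_{\sup}(\theta),\qquad\theta(0)=\theta^0. \tag{3}$$

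For $N\ge I$, the output-layer block of $H$ is nonzero and singular, so $H\ne\mu\,\mathrm{Id}$. For smooth $f$, the bound is therefore smooth. It is also nonnegative, so (3) has a global solution.

For ReLU, the gradient exists off finitely many hyperplanes, where it is given by the formulas of [1] with $f''=f'''=0$. When a gradient exists only almost everywhere, our statements hold for every Filippov solution. This is an absolutely continuous path whose velocity lies in the convex hull of the limiting negative gradients.

## IV. Learning by WS Descent

### A. Main Theorem

Fix $I$ and the labels, and let $N\to\infty$. Choose a scale $\alpha=\alpha_N$ for the gradients $g_i$ and a scale $\eta=\eta_N\to\infty$ for the Hessian. Put
$$R=\log^2\eta,\qquad\mathcal B=\{\theta:\|\theta-\theta^0\|\le R/\alpha\},\qquad g_i^0=g_i(\theta^0).$$
We require the following conditions uniformly on $\mathcal B$, wherever the derivatives exist. They are verified for every initialization used below.

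- **(K1)** $z_i(\theta^0)\to z_i^0$, $\ \|g_i-g_i^0\|=o(\alpha)$, and $g_i^{0\top}g_j^0/\alpha^2\to K_{ij}$.
- **(K2)** $\operatorname{tr}(Z_iZ_j)/\eta^2\to\Gamma_{ij}$ and $\alpha^2/\eta\to\rho<\infty$.
- **(K3)** $\|Z_i\|_{\rm op}=o(\eta)$, $\ \operatorname{tr}Z_i=o(\eta\sqrt D)$, and $\sup_{\|u\|=1}\|\partial_uZ_i\|_F=o(\alpha\eta)$.

Define the *effective loss* of a logit vector $z\in\mathbb R^I$ by
$$Q(z)=\Big(\rho^2\sum_{i,j}K_{ij}^2s'_is'_j+\sum_{i,j}\Gamma_{ij}\delta_i\delta_j\Big)^{1/2}. \tag{4}$$
The first sum rewards confidence, and the second rewards correctness. We measure time by $\tau=\alpha^2\eta t$, and a dot denotes $d/d\tau$.

**Theorem 1.** *Assume (K1)–(K3), and let $\bar z$ solve*
$$\dot{\bar z}=-K\nabla Q(\bar z),\qquad\bar z(0)=z^0. \tag{5}$$
*The training logits under WS descent converge to $\bar z$, uniformly on every interval $[0,T]$ on which $Q(\bar z)>0$. The logit at a test input satisfying (K1) also converges, with its velocity given by the corresponding additional row of $K$.*

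*Proof.* See Appendix B-A. ∎

Theorem 1 concerns bounded times. For smooth activations we will also control the entire future of the finite network. We say that WS descent *fits the data permanently* if, for every $\varepsilon>0$, there is a $T$ such that
$$\liminf_{N\to\infty}\ \Pr\Big(\sup_{\tau\ge T}L(\theta(\tau))\le\varepsilon\Big)\ge1-\varepsilon. \tag{6}$$
The probability is over the initialization.

### B. Small First-Layer Weights

Fix distinct inputs and $c_0\in\mathbb R$. With independent $w_n$, initialize
$$w_n\sim\mathcal N(0,\mathrm{Id}/N),\qquad v_n=\frac{(-1)^na}{\sqrt N},\qquad c=c_0,\qquad a=N^\xi. \tag{7}$$
Let $f$ be ReLU, or smooth with $f(0)=0\ne f'(0)$. The smooth case includes linear, tanh and GELU. With $h=h(x)$ and $\tilde h=h(\tilde x)$, define
$$K(x,\tilde x)=\begin{cases}f'(0)^2\,h^\top\tilde h& f\text{ smooth},\\[2pt] h^\top\tilde h\,\big(\pi-\angle(h,\tilde h)\big)/(2\pi)& f=\mathrm{ReLU}.\end{cases}$$
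Let $\mathcal H$ be the span of the functions $k_i=K(x_i,\cdot)$, with $\langle k_i,k_j\rangle=K(x_i,x_j)$. Call the data *separable* if
$$m_*=\max_{\psi\in\mathcal H,\ \|\psi\|=1}\ \min_i\,(2q_i-1)\psi(x_i)>0.$$
The maximizer $\psi_*$ is then unique. It is the maximum-margin classifier.

**Theorem 2.** *Let $0<\xi<1/4$ and $\tau=a^2\sqrt{2N}\,t$. In each case below there is a path $\psi_\tau\in\mathcal H$ such that, for every $x$, the logit $z(x)$ converges in probability to $c_0+\psi_\tau(x)$, uniformly on bounded intervals of $\tau$.*

*(a) Suppose the data are separable. For ReLU, this holds for every labeling. Then the CE loss of $c_0+\psi_\tau$ decreases strictly and is $O(1/\tau)$, and*
$$\psi_\tau/\|\psi_\tau\|\to\psi_*.$$
*If $f$ is smooth, WS descent fits the data permanently.*

*(b) Suppose $f$ is smooth and logistic regression with an intercept has a unique maximum-likelihood estimate. Then the CE loss of $c_0+\psi_\tau$ decreases strictly until a finite time. From that time on, $c_0+\psi_\tau$ equals the maximum-likelihood logit.*

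*Proof.* See Appendix B-C. ∎

For smooth $f$ and $I>M$ inputs in general position, one of the two cases always applies [17]. In both cases, WS descent selects the same classifier as gradient descent on the CE loss in $\mathcal H$.

### C. Large Inputs

The sigmoid is excluded from Theorem 2, but it learns when the inputs are large. Assume
$$x_i^\top x_j/\kappa^2\to\Sigma_{ij},\qquad\Sigma_{ii}>0,\qquad\kappa=N^\zeta,\qquad\zeta>1/2.$$
One example is a fixed set of nonzero inputs multiplied by $\kappa$. Another is independent standard Gaussian inputs in dimension $M\approx\kappa^2$, for which $\Sigma=\mathrm{Id}$.

Fix gains $a,Y>0$. Set all biases to zero, draw the other first-layer weights independently from $\mathcal N(0,Y^2/\kappa^2)$, and put $v_n=(-1)^na/\sqrt N$. For Gaussian inputs, $a=Y=1$ is the usual fan-in scaling. For $y\sim\mathcal N(0,Y^2)$, define
$$A_0=\operatorname{Var}f(y),\qquad A_1=\mathbb E f'(y)^2,\qquad A_2=\mathbb Ef''(y)^2,\qquad a_*=\frac{\sqrt{8A_2}}{A_1}.$$

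**Theorem 3.** *Let $\tau=\kappa^4t$, and let the labels be arbitrary.*

*(a) Suppose $f$ is smooth and not affine, and $\Sigma=\mathrm{Id}$. If $a<a_*$, WS descent fits the data permanently. If $a>a_*$, then for every $i$,*
$$\lim_{\tau\to\infty}\lim_{N\to\infty}\Pr(x_i\text{ is misclassified})=\Phi\Big(-\frac1{a\sqrt{A_0}}\log\frac{3-\omega}{1+\omega}\Big), \tag{8}$$
*where $\omega=\sqrt{1-a_*^2/a^2}$ and $\Phi$ is the standard normal distribution function.*

*(b) Suppose $f$ is sigmoid or tanh, and $\Sigma_{ij}^2<\Sigma_{ii}\Sigma_{jj}$ for $i\ne j$. For every $a,\varepsilon>0$ and every sufficiently large $Y$, there is a $T$ for which (6) holds.*

*Proof.* See Appendix B-D. ∎

The transition in (a) is discontinuous, because (8) tends to $\Phi\big(-\log3/(a_*\sqrt{A_0})\big)>0$ as $a\downarrow a_*$. For $Y=1$, quadrature gives $a_*\approx4.3$ for sigmoid and $a_*\approx3.3$ for tanh. The usual scaling therefore lies in the learning phase. For tanh, the training error jumps from zero to about 30% at $a_*$.

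## V. Discussion

### A. Why the Slack in the Bound Matters

For the linear activation, the mechanism is visible at finite width and at every parameter value.

**Proposition 1.** *Let $f(y)=y$ and $N\ge M+3$. Let $G=\sum_i\delta_ih_i$ be the logistic-regression gradient. Then*
$$\lambda_{\sup}\ge\sqrt{N-M-2}\;\|G\|.$$
*If the maximum-likelihood estimate is unique, every network with $\lambda_{\sup}\le\inf\lambda_{\sup}+1$ computes an affine logit whose coefficients are within $O(N^{-1/2})$ of that estimate.*

*Proof.* See Appendix B-E. ∎

By contrast, the Hessian trace of this network approaches its infimum, zero, as $c\to\infty$, whatever the labels are.

### B. When the Labels Are Ignored

The exponent $1/4$, the condition $f(0)=0$, and the choice of sharpness measure all matter in Theorem 2.

**Proposition 2.** *Use (7) in one of the following ways:*

1. *WS descent with tanh and $1/4<\xi<1/2$;*
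2. *WS descent with sigmoid and $0<\xi<1/4$;*
3. *descent on $\lambda_1$ or on $\operatorname{tr}H$, with tanh and $0<\xi<1/4$.*

*Put $\tau=N^2t$ in case 2 and $\tau=a^4t$ otherwise. Consider two runs with the same initialization and any two labelings. The difference between their training logits tends to zero in probability, uniformly on bounded intervals of $\tau$.*

*Proof.* See Appendix B-F. ∎

For $c_0\ne0$, the logits have initial speed of order one on these time scales. The network moves, but its motion does not depend on the labels.

### C. Consequence for HSR Regularization

Adding $\gamma\nabla L$ to the WS gradient, for any fixed real $\gamma$, changes it by $O(\alpha\sum_id_i)$. This is absorbed by the error term in Lemma 1 below. Hence HSR regularization with fixed weights has the same limit (5). In the learning regimes, the regularizer does the fitting on this time scale, and it does so even if the sign of the loss term is reversed.

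## VI. Limitations and Future Work

The dynamical results concern continuous time, a fixed number of samples, and large width. We give no explicit bound on the required width and report no training experiments. In particular, the theorems do not cover the width-three experiment of [1].

Theorem 3 concerns fitting and makes no claim about test error. The negative results, Theorem 2(b), and the ReLU result take $N\to\infty$ before $\tau\to\infty$, so they leave later time scales open. It also remains open whether WS descent learns when the features change substantially, as they may for $\xi=0$ in (7).

## Appendix A. Preliminaries

### A. Conventions and Elementary Bounds

Constants do not depend on $N$. For random initializations, we verify (K1)–(K3) in probability, except that the initial logits may converge only in law. By Skorokhod's theorem, we couple the initializations so that all these convergences hold almost surely. We then argue pathwise, and Fatou's lemma gives statements of the form (6).

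Put $\Delta=\sum_id_i$ and $s''_i=s''(z_i)$. We have $|s''_i|\le s'_i=d_i(1-d_i)\le d_i$. Since $Q$ is a seminorm of the pair $(s',\delta)$, it follows that $Q=O(\Delta)$, and that $\|\nabla Q\|=O(\Delta)$ wherever $Q>0$. We also use
$$\sum_is'_i=\frac{\partial^2L}{\partial c^2}\le\lambda_{\sup},\qquad\text{and}\qquad L\le2\Delta\le4\sum_is'_i\ \text{ if all }d_i\le\tfrac12. \tag{9}$$

### B. Derivatives of the Logit

Write $y_{in}=w_n^\top h_i$. The components of $g_i$ along $c$, $v_n$ and $w_n$ are $1$, $f(y_{in})$ and $v_nf'(y_{in})h_i$. The matrix $Z_i$ is block diagonal. Its $c$ block is zero, and its $(v_n,w_n)$ block is
$$\begin{pmatrix}0&f'(y_{in})h_i^\top\\ f'(y_{in})h_i&v_nf''(y_{in})h_ih_i^\top\end{pmatrix}.$$
Consequently, $\operatorname{tr}Z_i=\|h_i\|^2\sum_nv_nf''(y_{in})$, and
$$\operatorname{tr}(Z_iZ_j)=2h_i^\top h_j\sum_nf'(y_{in})f'(y_{jn})+(h_i^\top h_j)^2\sum_nv_n^2f''(y_{in})f''(y_{jn}). \tag{10}$$
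Each block depends only on its own neuron. Hence, for unit $u$,
$$\|Z_i\|_{\rm op}=O\big(\|h_i\|+\|v\|_\infty\|h_i\|^2\big),\qquad\|\partial_uZ_i\|_F=O\big(\|h_i\|^2+\|v\|_\infty\|h_i\|^3\big). \tag{11}$$

## Appendix B. Proofs

### A. Proof of Theorem 1

#### 1) Gradient Decomposition

**Lemma 1.** *Uniformly on $\mathcal B$,*
$$\lambda_{\sup}=\eta\,(Q+o(\Delta)),\qquad\|\nabla\lambda_{\sup}\|=O(\alpha\eta\Delta).$$
*For each fixed $b>0$, uniformly on the part of $\mathcal B$ where $Q\ge b\Delta$,*
$$\nabla\lambda_{\sup}=\eta\sum_i\partial_iQ\;g_i^0+o(\alpha\eta\Delta). \tag{12}$$

*Proof.* By (K2) and (K3), $g_i^\top Z_jg_i=o(\eta^2)$. Squaring (1) therefore gives $\|H\|_F^2=\eta^2(Q^2+o(\Delta^2))$. Also,
$$\|\mu\,\mathrm{Id}\|_F=|\operatorname{tr}H|/\sqrt D=o(\eta\Delta).$$
Together with (2), these prove the first assertion.

Differentiating (2) gives $\partial_u\lambda_{\sup}=\langle X,\partial_uH\rangle$, where
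$$X=\frac{\mathrm{Id}}D+\sqrt{1-\frac1D}\;\frac{H-\mu\,\mathrm{Id}}{\|H-\mu\,\mathrm{Id}\|_F},\qquad\|X\|_F=1.$$
With $B_i=s''_ig_ig_i^\top+s'_iZ_i$, differentiating (1) gives
$$\partial_uH=\sum_i(g_i^\top u)B_i+\sum_is'_i\big(Z_iug_i^\top+g_iu^\top Z_i\big)+\sum_i\delta_i\,\partial_uZ_i. \tag{13}$$
For unit $u$, the last two sums have Frobenius norm $o(\alpha\eta\Delta)$ by (K3). Since $\|B_i\|_F=O(\eta d_i)$, the second assertion follows.

Now suppose $Q\ge b\Delta$. The first paragraph of the proof shows that $\|X-H/(\eta Q)\|_F=o(1)$. Moreover,
$$\frac{\langle H,B_i\rangle}{\eta^2}=\rho^2s''_i\sum_jK_{ij}^2s'_j+s'_i\sum_j\Gamma_{ij}\delta_j+o(\Delta^2)=Q\,\partial_iQ+o(\Delta^2).$$
Thus $\langle X,B_i\rangle=\eta(\partial_iQ+o(\Delta))$. Combining this with (13) and $g_i=g_i^0+o(\alpha)$ proves (12). ∎

#### 2) Completion of the Proof

The gradient estimates are preserved by limits and convex combinations, so they apply to Filippov velocities. By (K1), the function $z_i(\theta)-g_i^{0\top}\theta$ is $o(\alpha)$-Lipschitz on $\mathcal B$. At almost every time spent in $\mathcal B$, we obtain
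$$\alpha\|\dot\theta\|+\|\dot z\|=O(\Delta),\qquad\dot z=-K\nabla Q(z)+o(\Delta)\ \text{ if }Q\ge b\Delta. \tag{14}$$
Since $\Delta\le I$ and $R\to\infty$, the path stays in $\mathcal B$ throughout $[0,T]$ for large $N$.

On a compact neighborhood of $\bar z([0,T])$, the function $Q$ is smooth and bounded away from zero. Grönwall's inequality applied to (14) gives the convergence. For a test input, take the inner product of (12) with its initial gradient and integrate. ∎

### B. A Criterion for Permanent Fitting

**Lemma 2.** *Assume (K1)–(K3). Suppose there is a $b\in(0,1/2]$ such that*
$$Q\ge b\Delta\ \text{ on }\mathbb R^I,\qquad\nabla Q^\top K\nabla Q\ge b\Delta^2\ \text{ whenever }\Delta\le b. \tag{15}$$
*If $Q(\bar z)$ ever falls below $b^2$, it tends to zero. If in addition $f$ is smooth, then*
$$\lim_{T\to\infty}\limsup_{N\to\infty}\ \sup_{\tau\ge T}L(\theta(\tau))=0.$$
*Condition (15) holds whenever $K$ and $\Gamma$ are positive definite. In that case $b$ depends only on $I$, upper and lower bounds for their eigenvalues, and an upper bound for $\rho$.*

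*Proof.* While $Q<b^2$, we have $\Delta<b$. The limit flow then satisfies $\dot Q\le-b\Delta^2\le-c_1Q^2$ for a constant $c_1>0$. Hence $Q(\bar z)\to0$.

Given $\varepsilon>0$, choose $T$ with $Q(\bar z(T))<\min(b^2,b\varepsilon/2)$. By Theorem 1, the finite network satisfies the same inequality for large $N$. From time $T$ until the path leaves $\mathcal B$, (14) and (15) give
$$\dot Q\le-\tfrac b2\Delta^2,\qquad\frac{d}{d\tau}\log Q\le-c_2\,\alpha\|\dot\theta\|,$$
with $c_2>0$. In particular, $L\le2Q/b\le\varepsilon$ during this period.

If the path reaches the boundary of $\mathcal B$, it has traveled at least $(R-O(1))/\alpha$ since time $T$. At that moment, all samples are correctly classified and
$$\lambda_{\sup}=O(\eta Q)=O\big(\eta\,e^{-c_2\log^2\eta}\big)=o(1).$$
The bound never increases along (3). By (9), a zero logit would force $\lambda_{\sup}\ge1/4$. Thus no sample changes class again, and $L\le4\lambda_{\sup}=o(1)$ at all later times.

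Finally, let $K,\Gamma\succ0$. The first inequality in (15) is immediate. Regard $Q$ as a function of $d_1,\dots,d_I$. If all $d_i\le1/2$, then
$$Q\sum_id_i\frac{\partial Q}{\partial d_i}=\delta^\top\Gamma\delta+\rho^2\sum_{i,j}K_{ij}^2d_i(1-2d_i)s'_j\ge\delta^\top\Gamma\delta.$$
Since $|\partial d_i/\partial z_i|\ge d_i/2$, we get $\|\nabla Q\|_1\ge\delta^\top\Gamma\delta/(2Q)\ge c_3\Delta$ with $c_3>0$. This gives the second inequality. ∎

### C. Proof of Theorem 2

#### 1) Verification of (K1)–(K3)

Take $\alpha=a$ and $\eta=\sqrt{2N}$, so that $\rho=0$ and $\mathcal B$ has radius $o(1)$. Let $W$ be the matrix with rows $w_n^\top$. With probability tending to one, throughout $\mathcal B$,
$$\|W\|_F=O(1),\qquad\|v-v^0\|=o(1),\qquad\|v\|_\infty=o(1).$$
Each initial logit has mean $c_0+o(1)$ and variance $O(a^2/N)$, so it tends to $c_0$.

Fix $h=h(x)$. Put $\varphi_n=f'(0)$ for smooth $f$, and $\varphi_n=\mathbf 1\{w_n^{0\top}h>0\}$ for ReLU. We claim that, uniformly on $\mathcal B$,
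$$\frac1N\sum_n\big(f'(w_n^\top h)-\varphi_n\big)^2\to0. \tag{16}$$
For smooth $f$, the left side is $O(\|W\|_F^2/N)$.

For ReLU, fix $\varepsilon>0$. A neuron can change sign only if $|w_n^{0\top}h|\le\varepsilon/\sqrt N$ or $|(w_n-w_n^0)^\top h|\ge\varepsilon/\sqrt N$. The fraction of neurons of the first kind is at most $\varepsilon+o(1)$. The fraction of the second kind is at most $\|h\|^2\|W-W^0\|_F^2/\varepsilon^2=o(1)$. This proves (16).

Since $f(0)=0$, the $(c,v)$ part of $\nabla_\theta z(x)$ is $O(1)$. By (16), its $W$ part is $(v_n^0\varphi_nh)_n+o(a)$. The law of large numbers now gives (K1) with the stated kernel.

In (10), the first term is $2NK_{ij}+o(N)$ and the second is $O(a^2)$. Hence $\Gamma=K$. Both bounds in (11) are $O(1)$, and $\operatorname{tr}Z_i=O(a\sqrt N)=o(N)$. This proves (K3).

For ReLU, [12, Theorem 3.1] states that the Gram matrix of this kernel is positive definite if no two of the vectors $h_i$ are parallel. Distinct inputs satisfy this condition, so every labeling is separable.

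#### 2) The Limit Flow

For a logit vector $z$, define a vector and an operator on $\mathcal H$ by
$$G=\sum_i\delta_ik_i,\qquad A=\sum_is'_i\,k_i\otimes k_i\succ0.$$
At $z_i=c_0+\psi(x_i)$, these are the gradient and Hessian of the CE loss with respect to $\psi$. Since $\rho=0$ and $\Gamma=K$, we have $Q=\|G\|$.

Put $\hat G=G/Q$. Equation (5) is solved by $c_0+\psi_\tau$, where $\psi_0=0$ and
$$\dot\psi=-A\hat G,\qquad\dot Q=-\|A\hat G\|^2,\qquad\dot L=-Q\,\langle\hat G,A\hat G\rangle<0. \tag{17}$$
Thus the CE loss decreases as long as $Q>0$.

#### 3) Completion of the Proof of (a)

Separability gives $Q\ge-\langle G,\psi_*\rangle\ge m_*\Delta$. We also have $\delta_i^2/s'_i=d_i/(1-d_i)\le e^Ld_i$. By the Cauchy-Schwarz inequality,
$$Q^2=\Big(\sum_i\delta_i\langle k_i,\hat G\rangle\Big)^2\le\Big(\sum_i\frac{\delta_i^2}{s'_i}\Big)\langle\hat G,A\hat G\rangle\le e^L\Delta\,\|A\hat G\|.$$
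Therefore, for every $z\in\mathbb R^I$,
$$(\nabla Q^\top K\nabla Q)^{1/2}=\|A\hat G\|\ge e^{-L}m_*Q. \tag{18}$$

Since $L$ decreases, (17) and (18) give $\dot Q\le-e^{-2L(0)}m_*^2Q^2$. Hence $Q$, $\Delta$ and $L$ are $O(1/\tau)$, and $\|\psi_\tau\|\to\infty$. Equations (9) and (18) also verify (15). Lemma 2 then gives permanent fitting for smooth $f$.

To identify the direction, fix $\tau_0$. For $\tau\ge\tau_0$, (17) and (18) give
$$\frac d{d\tau}\log Q\le-e^{-L(\tau_0)}m_*\|\dot\psi\|.$$
Integrating, we get $-\log Q\ge e^{-L(\tau_0)}m_*\|\psi_\tau\|-O(1)$. Since $d_i\le Q/m_*\to0$,
$$(2q_i-1)\psi_\tau(x_i)=\log\frac{1-d_i}{d_i}+O(1)\ge e^{-L(\tau_0)}m_*\|\psi_\tau\|-O(1).$$
Divide by $\|\psi_\tau\|$, and let first $\tau$ and then $\tau_0$ tend to infinity. Every limit point of $\psi_\tau/\|\psi_\tau\|$ has margin $m_*$, and so equals $\psi_*$.

#### 4) Completion of the Proof of (b)

Uniqueness of the estimate implies that the $h_i$ span $\mathbb R^{M+1}$ and that the convex CE loss has compact sublevel sets in $\mathcal H$. By (17), the path stays in one such set. There $A\succeq b\,\mathrm{Id}$ for some $b>0$, so $\dot Q\le-b^2$. The path therefore reaches the unique zero of $G$ at a finite time $\tau_*$. Extend it constantly after $\tau_*$.

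Theorem 1 and the speed bound in (14) give convergence on $[0,\tau_*]$. On $[\tau_*,T]$, Lemma 1 and the monotonicity of $\lambda_{\sup}$ give $Q(z)\to0$ uniformly.

Let $U$ be the isometry that sends $h$ to the parameter vector with $W$ part $(v_n^0h/a)_n$ and all other components zero. Part 1) shows that
$$\nabla_\theta z(x)=af'(0)\,Uh(x)+o(a). \tag{19}$$
Thus, on $[0,T]$, we have $z(x)=c_0+\beta^\top h(x)+o(1)$ with the bounded vector $\beta=af'(0)U^\top(\theta-\theta^0)$. On $[\tau_*,T]$, every limit point of these affine logits has $G=0$. It is therefore the maximum-likelihood logit. ∎

### D. Proof of Theorem 3

#### 1) Verification of (K1)–(K3)

Take $\alpha=\kappa$ and $\eta=\kappa^2$, so that $\rho=1$ and $R=O(\log^2N)$. On $\mathcal B$,
$$\|v-v^0\|\le R/\kappa=o(N^{-1/2}),\qquad\sum_n(y_{in}-y_{in}^0)^2=O(R^2).$$
The $(c,v)$ part of $g_i$ is $O(\sqrt N)=o(\kappa)$. Its $W$ part varies over $\mathcal B$ by $O(R+\kappa R/\sqrt N)=o(\kappa)$. In (10), the first term is $O(N\kappa^2)=o(\kappa^4)$, and the sum in the second term varies by $o(1)$.

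The law of large numbers gives, for $y\sim\mathcal N(0,Y^2\Sigma)$,
$$K_{ij}=a^2\Sigma_{ij}\,\mathbb E[f'(y_i)f'(y_j)],\qquad\Gamma_{ij}=a^2\Sigma_{ij}^2\,\mathbb E[f''(y_i)f''(y_j)]. \tag{20}$$
By the central limit theorem, $z^0$ is centered Gaussian with covariance $a^2\operatorname{Cov}(f(y_i),f(y_j))$.

The bounds in (11) are $o(\kappa^2)$ and $o(\kappa^3)$. The sum $\sum_nv_nf''(y_{in})$ has bounded mean and variance at $\theta^0$, and it varies by $O(R)$ on $\mathcal B$. Hence $\operatorname{tr}Z_i=O(\kappa^2R)=o(\eta\sqrt D)$, which completes (K3).

#### 2) Completion of the Proof of (a)

Here $K=a^2A_1\mathrm{Id}$ and $\Gamma=a^2A_2\mathrm{Id}$. Put $\chi=a_*^2/(8a^2)$. Then
$$Q^2=a^4A_1^2\sum_id_i^2\big[(1-d_i)^2+\chi\big],$$
and (5) becomes
$$\dot d_i=-\frac{a^6A_1^3}{Q}\,d_i^3(1-d_i)^2\big[(1-d_i)(1-2d_i)+\chi\big].$$
Since $Q$ is positive and bounded above, a change of time that maps $[0,\infty)$ onto itself removes the common factor. The equations then decouple.

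The minimum of $(1-d)(1-2d)$ is $-1/8$. If $a<a_*$, the bracket is positive, so every $d_i$ tends to zero. Lemma 2 gives permanent fitting.

If $a>a_*$, the bracket is negative exactly between $d_\pm=(3\pm\omega)/4$, and both roots lie in $(1/2,1)$. Hence $d_i\to0$ if $d_i(0)<d_-$, and $d_i\to d_+$ if $d_i(0)>d_-$. The latter event is
$$(2q_i-1)z_i^0<-\log\frac{d_-}{1-d_-}=-\log\frac{3-\omega}{1+\omega}.$$
Since $z_i^0\sim\mathcal N(0,a^2A_0)$, Theorem 1 gives (8).

#### 3) Completion of the Proof of (b)

The functions $f'$ and $f''$ are bounded and integrable. For $i\ne j$, the density of $(y_i,y_j)$ is $O(Y^{-2})$, so the off-diagonal entries in (20) are $O(Y^{-2})$. For $k=1,2$, dominated convergence gives
$$Y\,\mathbb Ef^{(k)}(y_i)^2\to\|f^{(k)}\|_{L^2}^2/\sqrt{2\pi\Sigma_{ii}}.$$
Thus $K_Y=YK/a^2$ and $\Gamma_Y=Y\Gamma/a^2$ tend to positive diagonal matrices.

After a linear change of time, (5) becomes $\dot z=-K_Y\nabla Q_Y$. Here $Q_Y$ is (4) with matrices $K_Y,\Gamma_Y$ and with $\rho^2=a^2/Y$. By Lemma 2, this system satisfies (15) with a constant $b$ independent of large $Y$.

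As $Y\to\infty$, its vector field converges locally uniformly to that of a system of the form
$$\dot d_i=-C_i\,d_i^3(1-d_i)^2/Q_\infty,\qquad C_i>0,$$
where $Q_\infty=\lim Q_Y$ is bounded above. In this system every $d_i$ tends to zero, uniformly over compact sets of initial logits.

Since $\operatorname{Var}z_i^0\le a^2$, one compact set contains $z^0$ with probability at least $1-\varepsilon/2$ for all $Y$. By continuous dependence, for large $Y$ every trajectory from this set reaches $Q_Y<b^2$. Along these trajectories $Q_Y\to0$, and hence $Q\to0$. Lemma 2, applied to $K$ and $\Gamma$, gives (6). ∎

### E. Proof of Proposition 1

The inequality is trivial if $G=0$, so assume otherwise. Let $u\in\mathbb R^N$ be orthogonal to $v$ and to the $M+1$ columns of $W$. Consider the parameter vectors with $(c,v,W)$ components
$$\big(0,\ u,\ \pm uG^\top/\|G\|\big).$$
They are orthogonal to every $g_i$. The matrix $\sum_i\delta_iZ_i$ maps $(0,u,P)$ to $(0,PG,uG^\top)$, so they are eigenvectors of $H$ with eigenvalues $\pm\|G\|$. Each eigenvalue has multiplicity at least $N-M-2$. Therefore
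$$\|H-\mu\,\mathrm{Id}\|_F^2\ge2(N-M-2)\|G\|^2.$$
Since $\operatorname{tr}Z_i=0$, we have $\mu\ge0$, and (2) gives the inequality.

Now realize the maximum-likelihood logit with one neuron and set the others to zero. Then $G=0$, so $H\succeq0$ and $\lambda_{\sup}\le\operatorname{tr}H=O(1)$. Every network in the statement thus has $\|G\|=O(N^{-1/2})$. The logistic-regression gradient is injective, and its Jacobian is invertible at the estimate. The inverse function theorem completes the proof. ∎

### F. Proof of Proposition 2

For cases 1 and 2, use the estimates of Appendix B-C, part 1). In case 1, they give (K1)–(K3) with $\alpha=a$, $\eta=a^2$ and $K_{ij}=h_i^\top h_j$. In case 2, the $v$ part of $g_i$ is $(1/2,\dots,1/2)+O(1)$ in norm. The conditions then hold with $\alpha=\sqrt N$, $\eta=N$ and $K_{ij}=1/4$. In both cases $\rho=1$ and $\Gamma=0$. Hence $Q$ is positive and contains no labels, and Theorem 1 proves the claim.

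For case 3, put $A(z)=\sum_is'_ih_ih_i^\top$. Let $\Lambda(z)$ be its trace or its largest eigenvalue, according to the objective. We claim that on $\mathcal B$ the gradient of the objective is $a^2\sum_i\nu_ig_i^0+o(a^3)$, where $\nu$ is bounded and
$$\Lambda(\tilde z)\ge\Lambda(z)+\nu^\top(\tilde z-z)-C\|\tilde z-z\|^2-o(1)\quad\text{for all }\tilde z. \tag{21}$$

For the trace, the bound $|\tanh''y|\le2|y|$ shows that $\operatorname{tr}Z_i$ and its gradient are $O(a)$. Taking the trace of (13) proves the claim with $\nu=\nabla\Lambda(z)$.

For $\lambda_1$, consider a point of differentiability. Let $e$ be a unit top eigenvector of $H$, and put $\beta=U^\top e$, so that $\|\beta\|\le1$. Pairing (13) with $ee^\top$ gives the claimed gradient with $\nu_i=s''_i(\beta^\top h_i)^2$. This $\nu$ is the gradient of $z\mapsto\beta^\top A(z)\beta$, a function that lies below $\Lambda$ and has bounded second derivatives. By (19) and (11), $\|H/a^2-UAU^\top\|_{\rm op}=o(1)$. Thus $\beta^\top A(z)\beta\ge\Lambda(z)-o(1)$, and Taylor's theorem gives (21).

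Inequality (21) is preserved by limits and convex combinations. Each run therefore stays in $\mathcal B$ for bounded $\tau$ and satisfies $\dot z=-K\nu+o(1)$. For two runs, adding the two instances of (21) gives
$$(\nu-\tilde\nu)^\top(z-\tilde z)\ge-2C\|z-\tilde z\|^2-o(1).$$
The component of $z-\tilde z$ orthogonal to the range of $K$ is $o(1)$. Let $K^+$ be the pseudoinverse of $K$, and put $V=(z-\tilde z)^\top K^+(z-\tilde z)$. Then $V(0)=0$ and $\dot V\le O(V)+o(1)$. Grönwall's inequality proves the claim. ∎

## References

[1] Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, H. Takahashi, "Closed-form steepest descent direction toward flat minima: Reducing upper bounds on the loss Hessian eigenspectrum in neural networks," arXiv:2606.28662, 2026.

[2] Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, H. Takahashi, "Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks," arXiv:2604.10202, 2026.

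[3] H. Wolkowicz, G. P. H. Styan, "Bounds for eigenvalues using traces," *Linear Algebra Appl.* 29, 1980.

[4] S. Hochreiter, J. Schmidhuber, "Flat minima," *Neural Computation* 9, 1997.

[5] D. Granziol, "Flatness is a false friend," arXiv:2006.09091, 2020.

[6] D. Qiao, Y.-X. Wang, "Does flatness imply generalization for logistic loss in univariate two-layer ReLU network?" arXiv:2512.01473, 2025.

[7] K. Wen, Z. Li, T. Ma, "Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization," arXiv:2307.11007, 2023.

[8] A. Jacot, F. Gabriel, C. Hongler, "The asymptotic spectrum of the Hessian of DNN throughout training," *ICLR*, 2020.

[9] S. P. Singh, T. Hofmann, "Closed form of the Hessian spectrum for some neural networks," *ICML Workshop on High-dimensional Learning Dynamics*, 2024.

[10] Y. Dauphin, A. Agarwala, H. Mobahi, "Neglected Hessian component explains mysteries in sharpness regularization," arXiv:2401.10809, 2024.

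[11] A. Jacot, F. Gabriel, C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[12] S. S. Du, X. Zhai, B. Póczos, A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," *ICLR*, 2019.

[13] L. Chizat, E. Oyallon, F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[14] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro, "The implicit bias of gradient descent on separable data," *JMLR* 19, 2018.

[15] S. Gunasekar, J. Lee, D. Soudry, N. Srebro, "Characterizing implicit bias in terms of optimization geometry," *ICML*, 2018.

[16] D. G. T. Barrett, B. Dherin, "Implicit gradient regularization," *ICLR*, 2021.

[17] A. Albert, J. A. Anderson, "On the existence of maximum likelihood estimates in logistic regression models," *Biometrika* 71, 1984.
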